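# Impulse-Resistant FIR Filtering of Bounded Signals: Asymptotically Minimax Filters for Known α-Stable and Generalized-t Noise

Claude

*Autonomous unpublished manuscript*

A linear FIR filter with real taps $h$ is to be applied to an arbitrary bounded signal, but the signal is observed in i.i.d. impulsive noise of known law. We determine the smallest worst-case mean square error with which *any* nonlinear filter can reproduce the noise-free output, in the limit where no single tap dominates. The noise is a Gaussian scale mixture whose density is continuous and has power tails of index $\alpha<2$. The error is of order $\|h\|^2$, as in Gaussian noise, if and only if the noise characteristic function $\varphi$ satisfies the Paley–Wiener condition. For α-stable noise this means $\alpha<1$. When $-\log\varphi(t)\sim bt^\beta$ with $\beta\ge1$, we find the error explicitly, including its leading constant. For the $N$-point moving average it is asymptotic to $(4\gamma^2/\pi^2)(\log\log N)/N$ in Cauchy noise of dispersion $\gamma$, and to a constant times $(\log N/\log\log N)^{(\alpha-1)(2-\alpha)/\alpha}/N$ in α-stable noise with $1<\alpha<2$. Memoryless nonlinearities placed before the unchanged taps approach these limits. For the same moving average, weighted myriads with nonnegative weights and effective linearity parameters bounded away from zero have error at least of order $N^{-4/(6-\alpha)}$.

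**Keywords and phrases:** impulsive noise, alpha-stable distributions, myriadization, minimax filtering, Paley–Wiener condition, weighted polynomials.

## 1. INTRODUCTION

A linear filter has a prescribed response to every signal, and its output noise power is proportional to the energy of its taps. Noise of infinite variance destroys the second property. Gonzalez and Arce [1] proposed to restore it by *myriadization*: design the linear filter first, then give its weights to a weighted myriad with a finite linearity parameter. They listed optimal design and negative weights among the open problems. Real-valued weights have been introduced for medians and myriads [2, 3], and weighted medians can be designed to approximate a spectral profile [4].

The optimality results of [1] concern location estimation, in which the signal is constant across the window. A frequency-selective filter is useful when the signal varies. A nonlinearity that suppresses impulses then also distorts the signal, and this distortion does not average out. The question behind myriadization is therefore how accurately a prescribed linear response can be realized in impulsive noise, and by what structure.

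With Gaussian or log-concave noise, linear estimates of linear functionals are nearly minimax [5, 6]. Memoryless nonlinearities are a classical tool for detecting weak signals in impulsive noise [7, 8]. The closest general result is due to Polyanskiy and Wu [9], who build on [10, 11]. For equally weighted separable functionals, they identify the minimax error up to constant factors with a $\chi^2$ modulus of continuity, and they show by duality that additive estimators attain it. To our knowledge, that modulus has not been evaluated for the present problem, so even the order of the error was unknown.

In this paper we find the order and the leading constant, for taps of arbitrary signs and sizes. Section 2 sets up the problem for bounded signals and known i.i.d. power-law noise. Section 3 shows that the error is proportional to the tap energy exactly when a Paley–Wiener integral converges. Sections 4 and 5 treat the divergent case, assuming $-\log\varphi(t)\sim bt^\beta$. For the moving average in α-stable noise of dispersion $\gamma$, the minimax error $R_N$ satisfies

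$$
NR_N\sim\begin{cases}\text{a finite constant},&0<\alpha<1,\\[2pt] \dfrac{4\gamma^2}{\pi^2}\log\log N,&\alpha=1,\\[6pt] K_{\alpha,\gamma}\Big(\dfrac{\log N}{\log\log N}\Big)^{(\alpha-1)(2-\alpha)/\alpha},&1<\alpha<2,\end{cases}
$$

with $K_{\alpha,\gamma}$ explicit. Thus the most impulsive laws permit the best rate, and the worst rate occurs at $\alpha=\sqrt2$. The reason is that, when the noise density is very smooth, a bounded signal can imitate a small imbalance between positive and negative impulses far larger than the signal itself. Those impulses cannot be removed without distortion. Section 6 compares the optimum with weighted myriads, and treats model mismatch and unknown offsets.

Our tools are classical. We use the van Trees inequality [12] with a random target, in the spirit of [13], and the theorems of Paley–Wiener and Levinson [14, 15]. We also use the potential theory of Freud weights [16]; the three regimes above mirror those of the Markov–Bernstein inequalities for such weights [17]. Cancelling bias to high order goes back to Bhattacharyya [18]; see [19] for a recent use.

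## 2. THE FILTERING PROBLEM

### 2.1. Power-law noise

We observe $x_j=s_j+Z_j$ for $j=1,\dots,N$. The signal is arbitrary subject to $|s_j|\le A$, where $A>0$ is fixed. The $Z_j$ are independent copies of a variable $Z$ of the following known type.

**Definition 1** (power-law noise). $Z=\sigma\xi$, where $\xi$ is standard normal and $\sigma>0$ is independent of $\xi$. The density $f$ of $Z$ is continuous on $\mathbb R$, and

$$f(x)\sim c|x|^{-1-\alpha}\quad(|x|\to\infty),\qquad c>0,\quad 0<\alpha<2 .$$

This covers the symmetric α-stable and generalized-$t$ laws with $\alpha<2$, with or without added Gaussian noise. It is assumed throughout.

We write $\hat q(t)=\int q(x)e^{-itx}dx$ and $\varphi=\hat f$. The norm of a measure is its total variation, and that of a vector is Euclidean. Constants $C$ may depend on $f$, $A$ and fixed auxiliary parameters, but never on $N$, the taps, or the degree $n$ used later.

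**Property 1.**

(i) $f(x)\asymp(1+|x|)^{-1-\alpha}$ and $f*f\le Cf$. Uniformly in $|s|\le A$, the ratio $f(x-s)/f(x)$ is bounded above and below, and tends to 1 as $|x|\to\infty$.

(ii) $\varphi$ is even, positive and strictly decreasing on $(0,\infty)$, and $|\varphi'|+|\varphi''|\le Ct^2\varphi$ for $|t|\ge1$.

(iii) $\int|q|^2/f\le C\|\hat q\|_{H^2}^2$, where $H^2$ is the Sobolev space.

*Proof.* Part (i) follows from positivity, continuity and the tail condition. In the integral defining $f*f(x)$, one of the two arguments has modulus at least $|x|/2$.

For (ii), $\varphi(t)=Ee^{-\sigma^2t^2/2}$. Let $E_t$ denote expectation after tilting by $e^{-\sigma^2t^2/2}$. Then $\varphi'/\varphi=-tE_t\sigma^2$ and $\varphi''/\varphi=E_t(t^2\sigma^4-\sigma^2)$. The tilted moments of $\sigma$ are finite at $t=1$ and decrease with $|t|$.

Part (iii) follows from $1/f\le C(1+x^4)$ and Plancherel's theorem. □

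### 2.2. The minimax error

**Definition 2** (minimax error). For nonzero $h\in\mathbb R^N$,

$$R(h)=\inf_F\ \sup_{s\in[-A,A]^N}E\Big(F(x_1,\dots,x_N)-\sum_jh_js_j\Big)^2,$$

where $F$ ranges over all measurable functions.

Since $R(h)$ is invariant under permutations, we number the taps so that $|h_1|\ge|h_2|\ge\cdots$.

The *distortion* of a nonlinearity $g$ is

$$\varepsilon(g)=\sup_{|s|\le A}|Eg(s+Z)-s|=\sup_{|s|\le A}|g*f(s)-s|.$$

The filter $F=\sum_jh_jg_j(x_j)$ has worst-case error at most

$$\sum_jh_j^2\sup_{|s|\le A}\operatorname{Var}g_j(s+Z)+\Big(\sum_j|h_j|\,\varepsilon(g_j)\Big)^2.\tag{1}$$

### 2.3. A lower bound for all filters

Let $\lambda$ be a probability measure on $[-A,A]$. For $s\sim\lambda$, let $m_\lambda(x)=E[s\mid s+Z=x]$, and let $e(\lambda)$ be the mean square error of this estimate. For a signed measure $\nu$, put

$$J(\lambda,\nu)=\int\frac{(\nu*f)^2}{\lambda*f},\qquad \kappa(\lambda,\nu)=\int s\,d\nu-\int m_\lambda\,(\nu*f).$$

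**Proposition 1.** *Let $\lambda_j$ be probability measures on $[-A,A]$. Let $\nu_j$ be signed measures of zero mass with $\Theta|\nu_j|\le\lambda_j/2$, where $\Theta>0$. Put $\lambda_j^\theta=\lambda_j+\theta\nu_j$, and give $\theta$ the density $w(\theta)=\Theta^{-1}\cos^2(\pi\theta/2\Theta)$ on $[-\Theta,\Theta]$. Then*

$$R(h)\ge E\sum_jh_j^2e(\lambda_j^\theta)+\frac{\big(E\sum_jh_j\kappa(\lambda_j^\theta,\nu_j)\big)^2}{\pi^2/\Theta^2+E\sum_jJ(\lambda_j^\theta,\nu_j)}.\tag{2}$$

*Proof.* Given $\theta$, draw $s_j\sim\lambda_j^\theta$ independently. The conditional mean of $\sum h_js_j$ given $(\theta,x)$ is $M_\theta=\sum h_jm_{\lambda_j^\theta}(x_j)$. The Bayes error of $F$, which we may assume finite, is therefore the first term of (2) plus $E(F-M_\theta)^2$.

Let $\ell=\partial_\theta\log[w(\theta)\prod_j(\lambda_j^\theta*f)(x_j)]$. Then $E\ell^2$ is the denominator in (2). Integration by parts in $\theta$ gives $E[(F-M_\theta)\ell]=E\,\partial_\theta M_\theta$. Differentiating the identity

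$$\int m_{\lambda_j^\theta}\,(\lambda_j^\theta*f)=\int s\,d\lambda_j^\theta$$

shows that $E\,\partial_\theta M_\theta=E\sum h_j\kappa(\lambda_j^\theta,\nu_j)$. These steps are legitimate because the posterior means, their $\theta$-derivatives and the ratios $(\nu_j*f)/(\lambda_j^\theta*f)$ are bounded. The Cauchy–Schwarz inequality now gives (2). □

## 3. DISTORTIONLESS NONLINEARITIES: A PALEY–WIENER CRITERION

**Definition 3** (distortionless variance). With $\inf\emptyset=\infty$, let

$$v(A)=\inf\Big\{\sup_{|s|\le A}\operatorname{Var}g(s+Z):\ g\in L^2(f),\ \varepsilon(g)=0\Big\}.$$

**Theorem 1.** *For every power-law noise, $R(h)\le v(A)\|h\|^2$ for all $h$, and*

$$R(h)/\|h\|^2\to v(A)\qquad\text{as }|h_1|/\|h\|\to0 .$$

*Moreover, $v(A)$ is finite if and only if*

$$\int_1^\infty\frac{-\log\varphi(t)}{t^2}\,dt<\infty.\tag{3}$$

*In that case there is a bounded nonlinearity with zero distortion.*

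*Proof. The limit.* The upper bound follows from (1). For the lower bound, let $\mathcal Y$ be the convex set of pairs $(\lambda,\nu)$ in which $\nu$ has zero mass and a bounded density with respect to $\lambda$. Fix such a pair, and apply (2) with $\lambda_j=\lambda$, $\nu_j=h_j\nu$ and $\Theta=K/\|h\|$. As $|h_1|/\|h\|\to0$, the densities $d\lambda_j^\theta/d\lambda$ tend uniformly to 1. Using $\kappa^2/y\ge2\kappa-y$ and then letting $K\to\infty$, we get

$$r:=\liminf R(h)/\|h\|^2\ \ge\ e(\lambda)+2\kappa(\lambda,\nu)-J(\lambda,\nu).$$

Completing the square in $g-m_\lambda$ shows that the right side is the minimum over $g\in L^2(f)$ of

$$L(g;\lambda,\nu)=\int E(g(s+Z)-s)^2\,d\lambda(s)+2\int(s-g*f(s))\,d\nu(s).$$

This function is convex and continuous in $g$, and affine in $(\lambda,\nu)$.

Suppose $r<\infty$ and let $\eta>0$. Apply the minimax theorem [20] to the simplex of convex combinations of finitely many pairs. It shows that the closed convex sets $\{g:L(g;\lambda,\nu)\le r+\eta\}$, indexed by $\mathcal Y$, have the finite intersection property. The set indexed by $(\delta_0,0)$ is bounded, hence weakly compact. Some $g$ therefore belongs to all of them.

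Taking $\lambda=(\delta_s+\delta_{s'})/2$ and $\nu$ an arbitrary multiple of $\delta_s-\delta_{s'}$ shows that $g*f(s)-s$ is constant on $[-A,A]$. Taking $(\delta_s,0)$ shows that $\operatorname{Var}g(s+Z)\le r+\eta$. Subtracting the constant from $g$ gives $v(A)\le r+\eta$.

*Sufficiency of (3).* We use the Paley–Wiener product [14, 15]. Define $t_l>0$ by $\varphi(t_l)=e^{-l}$ for $l\ge1$, and put $a_l=e/t_l$. Then

$$S=\sum_la_l=e\int_0^\infty\lfloor-\log\varphi(t)\rfloor\, t^{-2}dt<\infty .$$

Let $\mu$ be the law of a sum of independent variables uniform on $[-a_l,a_l]$. Each factor of $\hat\mu(t)=\prod_l\sin(a_lt)/(a_lt)$ with $t_l\le|t|$ has modulus at most $1/e$, so $|\hat\mu|\le e\varphi$. Choose an odd $\psi\in C_c^\infty$ with $\psi(x)=x$ for $|x|\le A+S$, and set $\hat g=\hat\psi\hat\mu/\varphi\in L^1$. Then $g$ is bounded, and $g*f=\psi*\mu$ is the identity on $[-A,A]$.

*Necessity of (3).* We use Levinson's theorem [15, Chapter VII]. It states that if $\omega$ is nondecreasing with $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then an integrable function that vanishes on an interval, and whose transform is $O(e^{-\omega(|t|)}/(1+t^2))$, is zero.

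Suppose that (3) fails and that $g\in L^2(f)$ has zero distortion. By Jensen's inequality and $f*f\le Cf$, the function $u=g*f$ belongs to $L^2(f)$. Choose $q\ne0$ with $\hat q\in C_c^\infty(-1,1)$. The function $D(x)=(u(x)-x)q(x)$ is integrable and vanishes on $[-A,A]$.

For $|t|\ge2$ the transform of $xq$ vanishes, so $\hat D(t)=\int g\cdot\big(f*(qe^{-it\,\cdot})\big)$. By Cauchy–Schwarz and Property 1,

$$|\hat D(t)|\le C\|\varphi\,\hat q(\cdot+t)\|_{H^2}\le Ct^2\varphi(|t|-1).$$

Levinson's theorem applies to the convolution of $D$ with any smooth mollifier of small support. Hence $D=0$. Since $q$ is entire, $u(x)=x$ almost everywhere. This contradicts $u\in L^2(f)$, because $EZ^2=\infty$. □

Under (3), a single nonlinearity thus gives every FIR filter, including bandpass and highpass filters, finite output variance and exactly its intended mean response.

## 4. THE BLANKING THRESHOLD: WHICH IMPULSES CAN BE REMOVED?

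In this section we assume

$$-\log\varphi(t)\sim bt^\beta\quad(t\to\infty),\qquad b>0,\quad1\le\beta\le2.\tag{4}$$

Exponents below 1 fall under (3), and exponents above 2 cannot occur for a Gaussian scale mixture. Put

$$\frac1p=1-\frac1\beta,\qquad I_\beta=\int_0^1\frac{r^{\beta-1}}{\sqrt{1-r^2}}\,dr,\qquad V(T)=\frac{2c}{2-\alpha}\,T^{2-\alpha}.$$

Note that $V(T)\sim E[Z^2;|Z|\le T]$. This is the noise power left by a *blanker*, a device that sets to zero all samples of modulus above $T$.

### 4.1. Weighted polynomials

Fix $B>0$ and let $Q(t)=B|t|^\beta$. For a large integer $n$, put $a=(nI_\beta/B)^{1/\beta}$ and

$$\tau=\tau_n(B)=\begin{cases}(2B/\pi)\log n,&\beta=1,\\ pn/a=p(B/I_\beta)^{1/\beta}n^{1/p},&\beta>1.\end{cases}$$

In both cases $\log n\le C\tau$ and $\tau\le C\sqrt n$. Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$, and define

$$U(z)=n\int_0^1G\Big(\frac z{ar}\Big)\beta r^{\beta-1}dr .$$

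This is the potential of the Ullman distribution [16]. We prove the facts about it that we need.

**Proposition 2.** *For large $n$ and real $t,y$:*

(i) *$U(t)\le Q(t)$, with equality for $|t|\le a$. Also $U(t)\le n\log(1+|t|/a)+Cn$.*

(ii) *$U(iy)\le U(t+iy)\le U(t)+U(iy)$.*

(iii) *$U(iy)\le\tau|y|+C$ for $|y|\le1$, and $U(iy)/\tau\to|y|$ for each fixed $y$.*

(iv) *If $P$ is a polynomial of degree at most $n$ with $|P|\le e^Q$ on $\mathbb R$, then $|P|\le e^U$ on $\mathbb C$.*

(v) *Some polynomial $\Pi$ of degree $n$ with simple real zeros satisfies $|\log|\Pi(z)|-U(z)|\le C\log n$ whenever $|\operatorname{Im}z|\ge1$.*

*Proof.* (i) Extending the integral to all $r>0$ changes nothing when $|t|\le a$. It gives

$$n(|t|/a)^\beta\int_0^1\operatorname{arcosh}(1/r)\,\beta r^{\beta-1}dr=n(|t|/a)^\beta I_\beta=Q(t).$$

The second bound follows from $G(z)\le\log(1+2|z|)$.

(ii) The function $\cosh G(t+iy)=(|t+iy-1|+|t+iy+1|)/2$ is even and convex in $t$, which proves the first inequality. Up to an additive constant, $G$ is the logarithmic potential of the arcsine law. Hence $U(z)=\int\log|z-u|\varrho(u)du+\text{const}$, where $\varrho$ has mass $n$, is supported on $[-a,a]$, and satisfies

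$$\varrho(au)=\frac{n\beta}{\pi a}\int_0^{\sqrt{1-u^2}}(w^2+u^2)^{\beta/2-1}dw .$$

Since $\beta\le2$, $\varrho$ is symmetric decreasing. So is its convolution with $\frac12\log(1+y^2/t^2)$, which equals $U(t+iy)-U(t)$. Its value at $t=0$ is $U(iy)$.

(iii) We have $G(iy)=\operatorname{arsinh}|y|\le|y|$. For $\beta>1$, use this bound and dominated convergence. For $\beta=1$, use $n/a=2B/\pi$ and

$$U(iy)=n\operatorname{arsinh}(|y|/a)+(n/a)|y|\operatorname{arsinh}(a/|y|).$$

(iv) The function $\log|P|-U$ is subharmonic off $[-a,a]$, bounded above at infinity, and nonpositive on $[-a,a]$. Since $U$ is continuous, the maximum principle applies.

(v) Place the zeros where the distribution function of $\varrho$ equals $\frac12,\frac32,\dots,n-\frac12$. Their counting function differs from that distribution function by at most $\frac12$. For $|\operatorname{Im}z|\ge1$, the variation of $u\mapsto\log|z-u|$ on $[-a,a]$ is at most $2\log(1+2a)$. Integrate by parts, and choose the leading coefficient to match the constant in $U$. □

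### 4.2. A blanker with very small distortion

Impulses above $\tau$ can be removed at almost no cost in distortion.

**Proposition 3.** *Assume (4), and fix $B>b$ and $\eta>0$. For all large $n$ there is a real odd function $g$ with the following properties.*

(a) *$Eg(s+Z)^2\le(1+\eta)V(\tau)$ for $|s|\le A$.*

(b) *$\varepsilon(g)\le\exp(-\frac np\log n+Cn)$ if $\beta>1$, and $\varepsilon(g)\le e^{-n/C}$ if $\beta=1$.*

(c) *$g(x)=\int\sin(tx)\,d\mu(t)$, where $\|\mu\|\le C\tau$ and $\int\min(1,|t|)\,d|\mu|\le C$.*

*Proof. A smoothed blanker.* Choose $\delta>0$ with $(1+2\delta)^2<1+\eta$. Let $\psi$ be smooth and odd, with $|\psi(x)|\le|x|$, equal to $x$ for $|x|\le1+\delta$ and to zero for $|x|\ge1+2\delta$. Put $\psi_\tau(x)=\tau\psi(x/\tau)$ and $\chi(t)=(1-t^2)_+^4$.

The function $\chi$ is the transform of an integrable function and has compact support, on which $\varphi$ does not vanish. By Wiener's division lemma [21], $\chi/\varphi=\hat M$ for some $M\in L^1$. This $M$ is real and even, with $\int M=1$. Let $g_0=\psi_\tau*M$.

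*Its Taylor defect.* For a polynomial $P$ of degree at most $n$, define

$$\Lambda(P)=P(-i\partial_s)\,[g_0*f(s)-s]\big|_{s=0},\qquad q(x)=\frac1{2\pi}\int_{-1}^1P(t)\chi(t)e^{-itx}dt .$$

The transform of $g_0*f$ is $\hat\psi_\tau\chi$, and $\int xq=-iP'(0)$. Hence

$$\Lambda(P)=\int(\psi_\tau(x)-x)\,q(x)\,dx.$$

Suppose $|P|\varphi\le1$ on $\mathbb R$. Since $B>b$, we have $|P|\le Ce^Q$. Proposition 2 then gives $|P(z)|\le Ce^{\tau|\operatorname{Im}z|}$ for $|z|\le1$. Move the integral defining $q$ to the unit semicircle on which $e^{-izx}$ decays. There $|1-z^2|=2|\operatorname{Im}z|$, so for $|x|>\tau$,

$$|q(x)|\le C\int_0^\pi\sin^4\!\vartheta\;e^{-(|x|-\tau)\sin\vartheta}d\vartheta\le C(|x|-\tau)^{-5}.$$

As $\psi_\tau(x)=x$ for $|x|\le(1+\delta)\tau$, homogeneity gives

$$|\Lambda(P)|\le C\tau^{-3}\sup_{\mathbb R}|P\varphi|$$

for every $P$ of degree at most $n$.

*The correction.* By the Hahn–Banach theorem in $C_0(\mathbb R)$, there is a complex measure $\mu_1$ with $\|\mu_1\|\le C\tau^{-3}$ and $\int P\varphi\,d\mu_1=\Lambda(P)$ for all such $P$. Let $g_1$ be the odd part of the real part of $\int e^{itx}d\mu_1(t)$, and put $g=g_0-g_1$. Because $g_0*f(s)-s$ is real and odd, the derivatives of orders $0,\dots,n$ of

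$$D(s)=g*f(s)-s$$

vanish at zero. Part (c) follows from $\hat\psi_\tau(t)=\tau^2\hat\psi(\tau t)$ and the bound on $\mu_1$.

*Distortion.* We have $D(z)=\int\sin(tz)\varphi(t)\,d\mu(t)-z$ and $\varphi(t)\le Ce^{-b|t|^\beta/2}$.

If $\beta>1$, then $D$ is entire and $|D(z)|\le|z|+C\tau e^{C|z|^p}$. This is at most $e^{Cn}$ on $|z|=n^{1/p}$, and Schwarz's lemma gives (b).

If $\beta=1$, then $D$ is analytic and bounded by $C\tau$ on the rectangle $|\operatorname{Re}z|<A+1$, $|\operatorname{Im}z|<b/2$. Map the rectangle conformally onto the unit disc, fixing 0. Schwarz's lemma gives $|D|\le C\tau r^n$ on $[-A,A]$ for a fixed $r<1$, which proves (b).

*Noise power.* The function $g_0$ is odd, with $|g_0'|\le C$ and $|g_0|\le C\tau$. Hence $|g_0(\tau x)|/\tau\le C\min(|x|,1)$. Also $g_0(\tau x)/\tau\to\psi(x)$. By dominated convergence,

$$\tau^{\alpha-2}Eg_0(Z)^2\to c\int\psi(x)^2|x|^{-1-\alpha}dx\le V(1+2\delta).$$

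Since $|g(s+Z)-g_0(Z)|\le C$ and $V(\tau)\to\infty$, part (a) follows. □

### 4.3. Bounded signals that imitate impulses

The converse rests on a signed measure on $[-A,A]$ which, once noise is added, is almost indistinguishable from one spread over $[-\tau,\tau]$.

**Proposition 4.** *Assume (4), and fix $0<B<b$ and $\eta>0$. For all large $n$ there is a signed measure $\nu$ on $[-A,A]$ of zero mass such that*

$$\int s\,d\nu=1,\qquad\|\nu\|\le\exp\Big(\frac np\log n+Cn\Big),\qquad J(\lambda,\nu)\le\frac{1+\eta}{V(\tau)}$$

*for every probability measure $\lambda$ on $[-A,A]$. Here $n/p=0$ if $\beta=1$.*

*Proof. The profile to be imitated.* Choose an odd $q\in C_c^\infty$, supported in $[-r,r]$ for some $r<1$, with

$$\int xq=1,\qquad\int q^2|x|^{1+\alpha}dx<(1+\eta)\frac{2-\alpha}2 .$$

Such a function is obtained by smoothly cutting off $\frac{2-\alpha}2x|x|^{-1-\alpha}$ near $0$ and $\pm1$ and renormalizing.

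Put $q_\tau(x)=\tau^{-2}q(x/\tau)$. The functions $\tau^2(q_\tau*f)(\tau x)=Eq(x-Z/\tau)$ converge to $q(x)$ and are bounded by $C(1+|x|)^{-1-\alpha}$. Property 1(i) and dominated convergence give

$$\limsup_{n\to\infty}\ V(\tau)\sup_\lambda J(\lambda,q_\tau)\le\frac2{2-\alpha}\int q^2|x|^{1+\alpha}dx<1+\eta.\tag{5}$$

*Interpolation.* Let $P$ be the polynomial of degree less than $n$ that interpolates $\hat q_\tau$ at the zeros of $\Pi$, and let $D=\hat q_\tau-P$. For fixed $Y\ge2$ and $|\operatorname{Im}z|\le1$, Hermite's formula reads

$$D(z)=\frac{\Pi(z)}{2\pi i}\int_{|\operatorname{Im}w|=Y}\frac{\hat q_\tau(w)}{\Pi(w)(w-z)}\,dw ,$$

with the two lines oriented as the boundary of the strip.

On these lines $\int|\hat q_\tau|\,|dw|\le Ce^{r\tau Y}$ and $|\Pi|\ge e^{U(iY)-C\log n}$. Since the zeros of $\Pi$ are real, for $|y|\le1$ we have

$$|\Pi(t+iy)|\le|\Pi(t+i)|\le e^{U(t)+U(i)+C\log n}.$$

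Using Proposition 2(iii) and $\log n\le C\tau$, we obtain

$$|D(t+iy)|\le\exp\big(U(t)+\tau[C-(1-r)Y+o(1)]\big),$$

with $C$ independent of $Y$. Fix $Y$ large. Then for all large $n$,

$$|D(t+iy)|\le e^{U(t)-\tau}\qquad(|y|\le1).\tag{6}$$

*Confinement to $[-A,A]$.* Let $\zeta(t)=(n/A)\sin(At/n)$, and define $\nu$ by $\hat\nu=P\circ\zeta$. This is a trigonometric polynomial with frequencies $lA/n$, $|l|<n$, so $\nu$ is supported in $[-A,A]$. By (6) and Proposition 2(i),

$$\|\nu\|\le2n\max_{|t|\le n/A}|P(t)|\le\exp\Big(\frac np\log n+Cn\Big).$$

*Accuracy of the imitation.* Write

$$\Delta=\hat\nu-\hat q_\tau=(\hat q_\tau\circ\zeta-\hat q_\tau)-D\circ\zeta .$$

The function $\zeta(t)-t$ and its first three derivatives are $O((1+|t|)^3/n^2)$. The first three derivatives of $\zeta$ are bounded, and $|\hat q_\tau^{(l)}|\le C\tau^{l-1}$ for $l\le4$. The first term of $\Delta$ and its first three derivatives are therefore $O(\tau^3(1+|t|)^3/n^2)$, and $\tau^3/n^2\le C/\tau$. For the second term, use (6), Cauchy's estimates and $|\zeta(t)|\le|t|$. Together these give

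$$|\Delta^{(l)}(t)|\le C\tau^{-1}e^{Q(|t|+1)}\qquad(0\le l\le3).\tag{7}$$

Let $\chi_0\in C_c^\infty$ equal 1 on $[-1,1]$. By (7), the inverse transform of $\chi_0\Delta$ is bounded by $C\tau^{-1}(1+|x|)^{-3}\le C\tau^{-1}f(x)$. Its convolution with $f$ is then also bounded by $C\tau^{-1}f$. By (7), Property 1(ii) and $B<b$, we have $\|(1-\chi_0)\Delta\varphi\|_{H^2}\le C/\tau$. Property 1(iii) now yields

$$\int\frac{|(\nu-q_\tau)*f|^2}f\le C\tau^{-2}=o\big(1/V(\tau)\big).\tag{8}$$

Replace $\nu$ by the odd part of its real part. This makes its mass zero, and increases neither $\|\nu\|$ nor the left side of (8). By (7) at $t=0$, its first moment is $1+O(1/\tau)$; divide $\nu$ by this number. The bound on $J$ follows from (5), (8), $\lambda*f\ge f/C$ and the triangle inequality. □

## 5. THE MINIMAX ERROR IN PRACTICAL NOISE MODELS

### 5.1. The general formula

Under (4), define the threshold of the $j$th largest tap, for $j\ge16$, by

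$$T_j=\begin{cases}\dfrac{2b}\pi\log\log j,&\beta=1,\\[8pt] p\Big(\dfrac b{I_\beta}\Big)^{1/\beta}\Big(\dfrac{p\log j}{2\log\log j}\Big)^{1/p},&1<\beta\le2.\end{cases}$$

Put $T_j=T_{16}$ for $j<16$. Let

$$v_j=V(T_j),\qquad W(h)=\sum_jh_j^2v_j .$$

The sequence $v_j$ is positive, nondecreasing and unbounded.

**Theorem 2.** *Let the noise be a power-law noise satisfying (4). For every $\eta>0$ there is a constant $C$, depending only on $f$, $A$ and $\eta$, such that for all $N$ and all $h\in\mathbb R^N$,*

$$(1-\eta)W(h)-Ch_1^2\ \le\ R(h)\ \le\ (1+\eta)W(h)+Ch_1^2 .\tag{9}$$

*The upper bound is achieved by a filter $\sum_jh_jg_j(x_j)$ with bounded nonlinearities $g_j$ that do not depend on $h$ or $N$. Moreover, $R(h)\asymp W(h)$ uniformly over all filters, and*

$$R(h)\sim W(h)\qquad\text{as }|h_1|/\|h\|\to0 .$$

*Proof.* It suffices to prove (9) for small $\eta$, with $O(\eta)$ in place of $\eta$ and an absolute implied constant. The index $j_0$ below depends only on $f$, $A$ and $\eta$.

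*Upper bound.* For $j\ge j_0$, take $g_j$ from Proposition 3 with $B=(1+\eta)b$ and

$$n_j=\Big\lceil(1+\eta)\frac{p\log j}{2\log\log j}\Big\rceil\quad(\beta>1),\qquad n_j=\lceil K\log j\rceil\quad(\beta=1),$$

where $K$ is a large constant. Then $\tau_{n_j}(B)/T_j\to1+\eta$ and $\varepsilon(g_j)\le j^{-(1+\eta)/2+o(1)}$. Choose $j_0$ so large that $Eg_j(s+Z)^2\le(1+O(\eta))v_j$ for $j\ge j_0$, and $\sum_{j\ge j_0}\varepsilon(g_j)^2\le\eta v_1$. For $j<j_0$ take $g_j=0$.

The first term of (1) is at most $(1+O(\eta))W$. By Cauchy–Schwarz, the second is at most

$$2(Aj_0h_1)^2+2\eta v_1\|h\|^2\le Ch_1^2+2\eta W .$$

*Lower bound.* For $j\ge j_0$, take $\nu^{(j)}$ from Proposition 4 with $B=(1-\eta)b$ and

$$n_j=\Big\lfloor(1-\eta)\frac{p\log j}{2\log\log j}\Big\rfloor\quad(\beta>1),\qquad n_j=\lfloor K^{-1}\log j\rfloor\quad(\beta=1).$$

Then $\|\nu^{(j)}\|\le j^{(1-\eta)/2+o(1)}$ and $\tau_{n_j}(B)/T_j\to1-\eta$. Since $|m_\lambda|\le A$, for large $j_0$ and every $\lambda$ we have

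$$J(\lambda,\nu^{(j)})\le\frac{1+O(\eta)}{v_j},\qquad\kappa(\lambda,\nu^{(j)})\ge1-A\sqrt{J(\lambda,\nu^{(j)})}\ge1-\eta .$$

In Proposition 1 take

$$\Theta=\frac1{\eta\sqrt W},\qquad\lambda_j=\frac{|\nu^{(j)}|}{\|\nu^{(j)}\|},\qquad\nu_j=h_jv_j\nu^{(j)}\qquad(j\ge j_0),$$

and $\lambda_j=\delta_0$, $\nu_j=0$ for $j<j_0$. The ordering of the taps gives $W\ge v_1jh_j^2$. Hence

$$\Theta|h_j|v_j\|\nu^{(j)}\|\le\frac{v_j\|\nu^{(j)}\|}{\eta\sqrt{v_1j}}\le\frac12$$

once $j_0$ is large, so the hypothesis of Proposition 1 holds. With $W'=\sum_{j\ge j_0}h_j^2v_j\ge W-Ch_1^2$, it gives

$$R(h)\ge\frac{(1-\eta)^2W'^2}{(1+O(\eta))W}\ge(1-O(\eta))W-Ch_1^2 .$$

Finally, (2) with all $\nu_j=0$ and a two-point $\lambda_1$ gives $R(h)\ge h_1^2/C$. Together with (9) and $W\ge v_1\|h\|^2$, this proves the last two assertions. □

The leading term does not involve the amplitude bound $A$. If $h_1^2=O(\|h\|^2/N)$, as for the moving average, slow variation of $v_j$ gives $R(h)\sim v_N\|h\|^2$. The single nonlinearity $g_N$ can then serve all the taps, because $\sqrt N\,\varepsilon(g_N)\to0$.

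### 5.2. Three noise models

**Example 1** (α-stable noise). Here $\varphi(t)=e^{-\gamma|t|^\alpha}$ and $c=\gamma\,\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$. Condition (3) holds exactly when $\alpha<1$. For $\alpha=1$,

$$v_N=\frac{4\gamma^2}{\pi^2}\log\log N .$$

For $1<\alpha<2$, with $p=\alpha/(\alpha-1)$,

$$v_N=\frac{2c}{2-\alpha}\Big[p\Big(\frac\gamma{I_\alpha}\Big)^{1/\alpha}\Big]^{2-\alpha}\Big(\frac{p\log N}{2\log\log N}\Big)^{(\alpha-1)(2-\alpha)/\alpha}.$$

The exponent equals $3-\alpha-2/\alpha$. Its maximum, $3-2\sqrt2$, is reached at $\alpha=\sqrt2$.

**Example 2** (generalized-$t$ noise). For $f(x)=c(k^2+x^2)^{-(1+\alpha)/2}$ with $\alpha<2$, $\varphi(t)$ is proportional to $(k|t|)^{\alpha/2}K_{\alpha/2}(k|t|)$, where $K_{\alpha/2}$ is the modified Bessel function. Thus $\beta=1$ and $b=k$, and

$$v_N=\frac{2c}{2-\alpha}\Big(\frac{2k}\pi\log\log N\Big)^{2-\alpha}.$$

The parameter $k$ is the linearity parameter of the maximum likelihood myriad [1]. The minimax threshold is $(2/\pi)\log\log N$ times that parameter.

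**Example 3** (added thermal noise). Add independent Gaussian noise of variance $\sigma_0^2>0$ to either model. Then $c$ and $\alpha$ are unchanged, while $\beta=2$ and $b=\sigma_0^2/2$. Hence

$$T_N=\sigma_0\sqrt{\frac{2\log N}{\log\log N}} .$$

To first order, the threshold is set by the thermal noise alone.

**Remark 1.** These limits are approached slowly. In Cauchy noise, $v_N$ exceeds the Cramér–Rao value $2\gamma^2$ only when $\log\log N>\pi^2/2$. The formulas describe how the cost grows and are not numerical predictions for practical window lengths.

## 6. CONSEQUENCES FOR FILTER DESIGN

### 6.1. The cost of myriadization

The weighted myriad [1] is a minimizer $\hat m$ of $\sum_j\log[k^2+w_j(x_j-m)^2]$, where the $w_j\ge0$ are not all zero. For $w_j>0$, call $k_j=k/\sqrt{w_j}$ the effective linearity parameter of sample $j$.

**Proposition 5.** *Fix a power-law noise and $k_0>0$. For $N\ge3$, every weighted myriad with all $k_j\ge k_0$ satisfies*

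$$\sup_{s\in[-A,A]^N}E\Big(\hat m-\frac1N\sum_js_j\Big)^2\ge\frac1C\,N^{-4/(6-\alpha)},$$

*where $C$ depends only on $f$, $A$ and $k_0$.*

*Proof.* Let $\omega_j=w_j/\sum_lw_l$ and $\Psi_k(x)=x/(1+x^2/k^2)$, with sums taken over the positive weights. The myriad solves $\sum\omega_j\Psi_{k_j}(x_j-\hat m)=0$, and $|\Psi_k'|\le1$. Hence $|\hat m|\ge|S|$, where $S=\sum\omega_j\Psi_{k_j}(x_j)$.

Put $u_k(s)=E\Psi_k(s+Z)=k^2\int_0^\infty e^{-kt}\varphi(t)\sin(st)\,dt$. For $y\ge0$ we have $2\sin y-\sin2y\ge y^3-Cy^5$. So for $k\ge k_0$ and $d>0$,

$$2u_k(d)-u_k(2d)\ge k^{-2}\Big(\frac{d^3\varphi(1/k_0)}{4e}-\frac{Cd^5}{k_0^2}\Big).$$

Fix $d\le A/2$ small enough that the bracket is positive.

Consider signals with $\lfloor N/3\rfloor$ entries equal to $2d$, twice as many equal to $-d$, and the rest zero. Their average is zero. Averaging over their permutations shows that one of them has $|ES|\ge K^{-2}/C$, where $K$ is defined by $K^{-2}=\sum\omega_jk_j^{-2}$.

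Each of the events $\pm(s+Z)\in[k,2k]$ has probability at least $k^{-\alpha}/C$, and on it $\pm\Psi_k(s+Z)\ge2k/5$. Hence $\operatorname{Var}\Psi_k(s+Z)\ge k^{2-\alpha}/C$. By Markov's inequality, the indices with $k_j\ge K/\sqrt2$ carry at least half the weight. By Cauchy–Schwarz, $\operatorname{Var}S\ge K^{2-\alpha}/(CN)$.

Thus $E\hat m^2\ge(K^{-4}+K^{2-\alpha}/N)/C$. Minimizing over $K$ completes the proof. □

In Cauchy noise, no choice of weights and linearity in this range improves on the order $N^{-4/5}$, whereas Theorem 2 achieves $(\log\log N)/N$.

### 6.2. Model mismatch and unknown offset

The filters of Theorem 2 need the noise law only to parametric accuracy, and they can be adapted to a signal range whose center is unknown.

**Proposition 6.** *Assume (4) and fix $\eta>0$. As $|h_1|/\|h\|\to0$, a worst-case error of at most $(1+\eta+o(1))W(h)$ is achievable in each of the following situations.*

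(a) *The filter is designed for $\varphi$, but the true noise is i.i.d. and symmetric with characteristic function $\tilde\varphi$, where $\sup|\tilde\varphi-\varphi|=O(N^{-1/2})$.*

(b) *The signal values lie in an interval of length $2A$ whose center is unknown.*

*Proof.* In this limit $N\to\infty$ and $\|h\|^2=o(W)$.

(a) By Proposition 3(c), the mean of $g_j(s+Z)$ changes by $O(N^{-1/2})$, and its second moment changes by $O(T_N^2N^{-1/2})=o(1)$. The total bias changes by $O(\|h\|)$ and the variance bound by $o(\|h\|^2)$. Both changes are negligible.

(b) Let $m$ be the sample median rounded down to an integer. Use the filter $F_m$, where

$$F_l=\sum_jh_j\,[\,l+g_j(x_j-l)\,].$$

Its error is invariant under integer shifts of the signal, so we may assume $|s_j|\le A+1$. For large $y$, the event $|m|>y$ forces at least half the noise samples to exceed $y/2$ in modulus. Its probability is thus at most $(Cy^{-\alpha})^{N/2}$. Fix $L$ so large that $E[m^2;|m|>L]=O(1/N)$, and design the $g_j$ for the amplitude bound $A+1+L$.

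By Proposition 3(c), the $j$th summand of $F_l-F_0$ is bounded by $C(1+|l|)|h_j|$. For $|l|\le L$, its mean is at most $2|h_j|\varepsilon(g_j)$ in modulus. Independence and $\sum\varepsilon(g_j)^2<\infty$ give $E(F_l-F_0)^2\le C\|h\|^2$ for these $l$. Therefore

$$E(F_m-F_0)^2\le\sum_{|l|\le L}E(F_l-F_0)^2+CN\|h\|^2E[m^2;|m|>L]=O(\|h\|^2).$$

Theorem 2 applies to $F_0$, and the claim follows. □

## 7. CONCLUSIONS

For bounded signals in known i.i.d. power-law noise, we have determined the asymptotic cost of making a linear filter resistant to impulses. The cost per unit tap energy is bounded exactly when the noise satisfies the Paley–Wiener condition. Under (4), it is the noise power below an explicit threshold that grows very slowly with the rank of the tap. In both cases the taps can be left unchanged, whatever their signs, and no nonlinear structure improves asymptotically on memoryless preprocessing. The two cases cover all symmetric α-stable and generalized-$t$ laws with $\alpha<2$. Dependent noise, a completely unknown noise law, and second-order terms accurate for short windows remain open.

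## REFERENCES

[1] J. G. Gonzalez and G. R. Arce, "Statistically-efficient filtering in impulsive environments: weighted myriad filters," *EURASIP J. Applied Signal Processing*, no. 1, 2002.

[2] G. R. Arce, "A general weighted median filter structure admitting negative weights," *IEEE Trans. Signal Processing*, vol. 46, no. 12, 1998.

[3] S. Kalluri and G. R. Arce, "Robust frequency-selective filtering using weighted myriad filters admitting real-valued weights," *IEEE Trans. Signal Processing*, vol. 49, no. 11, 2001.

[4] S. Hoyos, J. Bacca, and G. R. Arce, "Spectral design of weighted median filters: a general iterative approach," *IEEE Trans. Signal Processing*, vol. 53, no. 3, 2005.

[5] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[6] S. Foucart and G. Paouris, "Near-optimal estimation of linear functionals with log-concave observation errors," arXiv:2301.07228.

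[7] S. A. Kassam, *Signal Detection in Non-Gaussian Noise*, Springer, 1988.

[8] Z. Luo and E. A. Jonckheere, "Nonlinearity design with power-law tails for correlation detection in impulsive noise," *IEEE Access*, vol. 8, 2020.

[9] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[10] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[11] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, vol. 37, 2009.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[13] C.-H. Zhang, "Estimation of sums of random variables: examples and information bounds," *Ann. Statist.*, vol. 33, 2005.

[14] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*, American Mathematical Society, 1934.

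[15] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[16] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[17] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surveys in Approximation Theory*, vol. 3, 2007.

[18] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[19] S. Bonhomme, K. Jochmans, and M. Weidner, "A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models," arXiv:2412.10304.

[20] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[21] Y. Katznelson, *An Introduction to Harmonic Analysis*, Cambridge University Press, 3rd edition, 2004.
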